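# Dini derivative and dimension-free stability of convexity on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira's characterization of convex functions by monotonicity of the Dini derivative is given a quantitative form valid in every dimension, finite or infinite. Consider a convex subset of a ball of radius $D$ in a Hadamard manifold with curvature at least $-\kappa$. On it, an $L$-Lipschitz function whose Dini derivative is monotone up to an additive error $\varepsilon$ lies within
$$C\big(\varepsilon\log(2+LD/\varepsilon)+D^2(\kappa L)^{2/3}\varepsilon^{1/3}\big)$$
of a convex function, where $C$ is an absolute constant. A version holds for bounded curvature of either sign, given a positive injectivity radius and a bounded strongly convex function. For $\kappa D^2\le1$ and $\varepsilon\le LD$, the estimate is attained up to an absolute factor on positive definite matrices of large size. The exponent $1/3$ is also optimal for estimates that are uniform over three dimensional manifolds with given bounds on curvature and injectivity radius.

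*Keywords:* Dini derivative; Convex functions; Hyers–Ulam stability; Riemannian manifolds; Positive definite matrices

## 1. Introduction

Much of nonsmooth analysis is now available on Riemannian manifolds, including infinite dimensional ones; see Azagra, Ferrera and López-Mesas [2] and Azagra and Ferrera [1]. The manifolds met in optimization, such as the cone of positive definite matrices, often have very large dimension. Estimates that do not depend on the dimension are therefore of particular interest.

Ferreira [9, Theorem 2] proved that a lower semicontinuous function on a complete finite dimensional manifold, locally Lipschitz on its domain, is convex if and only if its Dini derivative is monotone. Our purpose is to find how far from convex a Lipschitz function can be when monotonicity holds only up to an error $\varepsilon$. We assume bounds on the curvature and the injectivity radius, and that the domain carries a bounded strongly convex function. We prove that the distance is then $O(\varepsilon^{1/3})$, with a constant that involves neither the dimension nor derivatives of the curvature. We also prove that no such estimate has a better exponent. The case $\varepsilon=0$ is Ferreira's characterization.

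Exact characterizations of convexity by monotonicity in linear spaces are due to Poliquin [18], Correa, Jofré and Thibault [5], and Luc and Swaminathan [15]. Hosseini [10] treated lower semicontinuous functions on Hadamard manifolds. The stability question goes back to Hyers and Ulam [11], who showed that an $\varepsilon$-convex function on a convex subset of $\mathbb R^n$ is within $C_n\varepsilon$ of a convex function. This fails in infinite dimension, by Casini and Papini [4]. Dilworth, Howard and Roberts [7,8] found the logarithmic dependence on the dimension and on the size of the set, so the logarithmic term in our estimate is in essence known. The new term is the one produced by curvature.

The linear proofs rest on Carathéodory's theorem or on affine minorants. Lytchak and Petrunin [16] and Criscitiello and Boumal [6] have shown how these tools break down on curved manifolds. We know of no earlier dimension-free stability estimate under curvature bounds.

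Section 1.1 fixes the notation and collects the geometric estimates. Section 2 introduces approximate monotonicity of the Dini derivative. Section 3 proves the stability theorem, Theorem 1. Section 4 proves its optimality, in Theorems 2 and 3. Section 5 comments on the scope of the results.

### 1.1. Notation and auxiliary results

We refer to [13,21] for Riemannian geometry. Throughout, $M$ is a smooth, connected, geodesically complete Riemannian manifold modelled on a real Hilbert space of any dimension. *We assume that its sectional curvatures lie in $[-\kappa,\kappa]$ and that its injectivity radius is at least $\rho\in(0,+\infty]$.* Thus $\exp_p$ has a smooth inverse $\log_p$ on the open ball $B_\rho(p)$, and $d(p,x)=\|\log_px\|$ there. For a Hadamard manifold, $\rho=+\infty$.

Closed balls are written $B_\sigma[p]$, and $d_p=d(p,\cdot)$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

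A set $K\subset M$ is *convex* if any two of its points are joined by a minimal geodesic and all such geodesics lie in $K$. A function is *convex* if it is convex along minimal geodesics. For $\mu\in\mathbb R$, a function $h:K\to\mathbb R$ has *modulus* $\mu$ if $h(\gamma(t))-\mu\|\gamma'\|^2t^2/2$ is convex for every minimal geodesic $\gamma$ in $K$.

If $t=d(p,x)<\rho$ and $\kappa t^2\le1$, then
$$\big|\,\|d(\exp_p)_{\log_px}w\|-\|w\|\,\big|\le\tfrac15\kappa t^2\|w\|,\qquad \|\operatorname{Hess}d_p^2(x)-2I\|\le\kappa t^2. \tag{1}$$
These comparison estimates hold in any dimension. Indeed, in a parallel frame along the unit speed geodesic from $p$ to $x$, let $A$ solve the Jacobi equation $A''+RA=0$ with $A(0)=0$ and $A'(0)=I$. Since $\|R\|\le\kappa$, we have $\|A(t)\|\le6t/5$. Integration gives $\|A-tI\|\le\kappa t^3/5$ and $\|tA'-A\|\le2\kappa t^3/5$. It remains to use $d\exp_p=A/t$ and $\operatorname{Hess}d_p^2=2tA'A^{-1}$.

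The functions $\ell_{p,v}$ below are the almost linear functions of Jost and Karcher [12].

**Lemma 1.** *Let $0<4\sigma\le\min\{\rho,\kappa^{-1/2}\}$ and $v\in T_pM$. Then $B=B_\sigma[p]$ is convex, and the following statements hold for $x,z\in B$:*

(i) *$\big|d(x,z)-\|\log_px-\log_pz\|\big|\le C\kappa\sigma^3$;*

(ii) *there is a smooth function $\ell_{p,v}$ on $B$, vanishing at $p$, with*
$$\|\operatorname{Hess}\ell_{p,v}\|\le2\kappa\sigma\|v\|,\qquad|\ell_{p,v}-\langle v,\log_p\cdot\rangle|\le\kappa\sigma^3\|v\|;$$

(iii) *the midpoint $m$ of $x$ and $z$ satisfies $\|\log_pm-\frac12(\log_px+\log_pz)\|\le C\kappa\sigma^3$;*

(iv) *there is $w\in T_zM$, independent of $x$, such that*
$$|\langle v,\log_px-\log_pz\rangle-\langle w,\log_zx\rangle|\le C\kappa\sigma^3\|v\|.$$

**Proof.** The minimal geodesic between two points of $B$ stays in $B_{2\sigma}[p]$, where $d_p^2$ is convex by (1). Hence $B$ is convex. The first estimate in (1), applied along segments and along minimal geodesics, gives (i).

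For the other items we may take $\|v\|=1$. Put $p_\pm=\exp_p(\pm\sigma v)$ and
$$\ell=\ell_{p,v}=\frac{d_{p_-}^2-d_{p_+}^2}{4\sigma}.$$
Then $\ell(p)=0$, $\operatorname{grad}\ell(p)=v$, and $\|\operatorname{Hess}\ell\|\le2\kappa\sigma$ by (1). Taylor's formula at $p$ gives (ii). The Hessian bound also gives $|\ell(m)-\frac12(\ell(x)+\ell(z))|\le\kappa\sigma^3$. Since $v$ is arbitrary, (iii) follows from (ii). Finally, (iv) follows from (ii) and Taylor's formula at $z$, with $w=\operatorname{grad}\ell(z)$. □

## 2. Approximately monotone Dini derivative

In this section we turn approximate monotonicity into an inequality between values of the function. A function given on a convex set is extended by $+\infty$ outside it.

**Definition 1.** Let $f:M\to(-\infty,+\infty]$. Its lower Dini derivative at $p\in\operatorname{dom}(f)$ is
$$f'(p,v)=\liminf_{t\to0^+}\frac{f(\exp_ptv)-f(p)}t.$$
For $\varepsilon\ge0$, we call $f'$ *$\varepsilon$-monotone* if
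$$f'(\gamma(0),\gamma'(0))+f'(\gamma(1),-\gamma'(1))\le\varepsilon \tag{2}$$
for every minimal geodesic $\gamma:[0,1]\to M$ with end points in $\operatorname{dom}(f)$. A sum with a term $-\infty$ is taken to be $-\infty$.

For $\varepsilon=0$ this is the two-point form of monotonicity in [9, Definition 7]. For $\varepsilon$-monotone operators in linear spaces, see [22].

**Example 1.** Let $K=\{x\in\mathbb R^N:x_i\ge0,\ \sum x_i=D\}$ and $f(x)=-\frac\varepsilon2\log\|x\|$. For the segment from $x$ to $y$, the left side of (2) equals
$$\tfrac\varepsilon2\big(2-\langle x,y\rangle(\|x\|^{-2}+\|y\|^{-2})\big)\le\varepsilon .$$
The function $f$ is Lipschitz of rank $\varepsilon\sqrt N/(2D)$. Its value at the barycenter of $K$ exceeds its value at the vertices by $\frac\varepsilon4\log N$. Hence $\sup_K|f-g|\ge\frac\varepsilon8\log N$ for every convex $g$.

**Proposition 1.** *Let $f'$ be $\varepsilon$-monotone, and let $\gamma:[0,1]\to M$ be a minimal geodesic with end points in $\operatorname{dom}(f)$. If $f\circ\gamma$ is lower semicontinuous, then it is finite and*
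$$f(\gamma(1/2))\le\tfrac12f(\gamma(0))+\tfrac12f(\gamma(1))+\tfrac\varepsilon2. \tag{3}$$

**Proof.** Put $\varphi=f\circ\gamma$. Take $0\le a<b<a'<b'\le1$ with $\varphi(a)$ and $\varphi(b')$ finite, and real numbers
$$k<\frac{\varphi(b)-\varphi(a)}{b-a},\qquad k'<\frac{\varphi(a')-\varphi(b')}{b'-a'}.$$
The function $\varphi(t)-kt$ attains its minimum over $[a,b]$ at some $t<b$, and there $f'(\gamma(t),\gamma'(t))\ge k$. In the same way, there is $t'\in(a',b']$ with $\varphi(t')$ finite and $f'(\gamma(t'),-\gamma'(t'))\ge k'$. Applying (2) to $\gamma|_{[t,t']}$, reparametrized on $[0,1]$, gives $(t'-t)(k+k')\le\varepsilon$. Hence
$$\frac{\varphi(b)-\varphi(a)}{b-a}+\frac{\varphi(a')-\varphi(b')}{b'-a'}\le\frac{\varepsilon}{a'-b}.$$
The choice $a=0$, $b'=1$ shows that $\varphi$ is finite.

Now let $n\ge2$, take $[a,b]=[\frac j{2n},\frac{j+1}{2n}]$ and $[a',b']=[a,b]+\frac12$, and sum over $0\le j<n$. We obtain $2\varphi(1/2)-\varphi(0)-\varphi(1)\le\varepsilon n/(n-1)$. Letting $n\to\infty$ proves (3). □

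For Lipschitz $\varphi$, inequality (3) also follows by integrating $\varphi'(t)-\varphi'(t+\frac12)\le2\varepsilon$ over $[0,\frac12]$. So in the Lipschitz case one may equally use $-f'(\gamma(1),\gamma'(1))$ as the second term of (2), which corresponds to [9, Definition 6].

For $\varepsilon=0$ we recover the exact characterization; compare [9,15].

**Corollary 1.** *A lower semicontinuous function $f$ is convex if, and only if, $f'$ is $0$-monotone.*

**Proof.** If $f$ is convex, the two terms in (2) are at most $f(\gamma(1))-f(\gamma(0))$ and its negative, respectively. The converse follows from Proposition 1, because a lower semicontinuous midpoint convex function on an interval is convex. □

## 3. Stability of the characterization for convex functions

In this section we first approximate $f$ by a function with a small negative modulus, and then correct the modulus. In each tangent space we form a local proximal hull (see [20]) and estimate it by Maurey's sampling argument [17]. The resulting local minorants are glued by a supremum, in the manner of Richberg [19]. The main point is estimate (7) below, which keeps the logarithmic sampling error out of the modulus.

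**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Let $K$ be convex and $\varepsilon>0$. Let $f:K\to\mathbb R$ be Lipschitz of rank $L$ and satisfy (3) for all minimal geodesics in $K$. If*
$$0<s\le c_0\min\{\rho,\kappa^{-1/2}\},\qquad\kappa Ls^3\le\varepsilon,$$
*then there is $h:K\to\mathbb R$ of modulus $-C\varepsilon/s^2$ with $|f-h|\le C\varepsilon\log(2+Ls/\varepsilon)$ on $K$.*

**Proof.** Put $\lambda=\Lambda\varepsilon/s^2$ and $c_0=\min\{1/48,\Lambda^{-1/2}\}$, where $\Lambda\ge1$ is an absolute constant fixed in Step 5. Then
$$\kappa s^3(L+\lambda s)\le2\varepsilon. \tag{4}$$
Until $\Lambda$ is fixed, no constant $C$ depends on it. We use Lemma 1 with $\sigma=12s$.

*Step 1. Passage to tangent spaces.* The function
$$\tilde f(x)=\inf_{b\in K}\{f(b)+2Ld(x,b)\}$$
is Lipschitz of rank $2L$ and agrees with $f$ on $K$. Let $y\in K$ and $x\in B_{3s}[y]$. If $d(x,b)>9s$, then
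$$f(b)+2Ld(x,b)\ge f(y)-Ld(x,y)+Ld(x,b)\ge f(y)+2Ld(x,y).$$
So the infimum may be restricted to $b\in K\cap B_{12s}[y]$.

Let $x=\exp_y\xi$ and $x'=\exp_y\xi'$, with $\|\xi\|,\|\xi'\|\le3s$. Let $m$ be the midpoint of two points $b,b'\in K\cap B_{12s}[y]$. Items (i) and (iii) of Lemma 1 give
$$d\big(\exp_y\tfrac{\xi+\xi'}2,m\big)\le\tfrac12d(x,b)+\tfrac12d(x',b')+C\kappa s^3.$$
Use (3) to bound $f(m)$, and take the infimum over $b,b'$. For $\Phi_y=\tilde f\circ\exp_y$ we obtain
$$\Phi_y\big(\tfrac{\xi+\xi'}2\big)\le\tfrac12\Phi_y(\xi)+\tfrac12\Phi_y(\xi')+C_1\varepsilon,\qquad\|\xi\|,\|\xi'\|\le3s, \tag{5}$$
with $C_1$ absolute.

*Step 2. Local envelopes.* For $y\in K$ define
$$a(y)=\inf_Z\mathbb E\big[\Phi_y(Z)+\lambda\|Z\|^2\big],$$
where $Z$ ranges over the finitely valued random vectors in $T_yM$ with $\mathbb EZ=0$ and $\|Z\|\le2s$.

Let $Z_k$ be the average of $2^k$ independent copies of $Z$. Then $\mathbb E\|Z_k\|\le2s\,2^{-k/2}$. Applying (5) $k$ times gives
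$$f(y)-4Ls\,2^{-k/2}\le\mathbb E\Phi_y(Z_k)\le\mathbb E\Phi_y(Z)+kC_1\varepsilon.$$
Taking $k=\lceil2\log_2(2+Ls/\varepsilon)\rceil$, and noting that $Z=0$ is allowed, we get
$$0\le f(y)-a(y)\le C\varepsilon\log(2+Ls/\varepsilon). \tag{6}$$

The number $a(y)$ is the value at $0$ of the convex envelope of $\Phi_y+\lambda\|\cdot\|^2$ on the ball of radius $2s$. This envelope is bounded, so it has a subgradient $v_y$ at $0$. Thus
$$G(\xi):=\Phi_y(\xi)+\lambda\|\xi\|^2-a(y)-\langle v_y,\xi\rangle\ge0\qquad\text{for }\|\xi\|\le2s.$$
Since $a(y)\ge f(y)-4Ls$, testing this inequality on $\|\xi\|=s$ gives $\|v_y\|\le6L+\lambda s$.

*Step 3. Quadratic growth.* Assume $\Lambda\ge5C_1$. We claim that
$$G(\xi)\ge\tfrac\lambda4\|\xi\|^2-7C_1\varepsilon\qquad\text{for }\|\xi\|\le3s. \tag{7}$$
Suppose $\|\xi\|,\|\xi'\|\le3s$ and $\|\xi+\xi'\|\le4s$. Then $G\ge0$ at the midpoint of $\xi$ and $\xi'$, and (5) yields
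$$\tfrac\lambda2\|\xi-\xi'\|^2\le G(\xi)+G(\xi')+2C_1\varepsilon. \tag{8}$$

By the definition of $a(y)$, there is an admissible $Z$ with $\mathbb EG(Z)\le C_1\varepsilon$. Applying (8) to two independent copies of $Z$ gives $\lambda\mathbb E\|Z\|^2\le4C_1\varepsilon$. Hence some value $\xi_0$ of $Z$ satisfies
$$G(\xi_0)+\lambda\|\xi_0\|^2\le5C_1\varepsilon.$$
In particular $\|\xi_0\|\le s$, so (8) applies with $\xi'=\xi_0$ and any $\|\xi\|\le3s$. Since $\|\xi-\xi_0\|^2\ge\frac12\|\xi\|^2-\|\xi_0\|^2$, this proves (7).

*Step 4. Comparison of neighbouring envelopes.* Let $y,z\in K$ with $d(y,z)\le s$, and put $\zeta=\log_yz$. Set
$$b=a(y)+\langle v_y,\zeta\rangle-\tfrac34\lambda\|\zeta\|^2.$$
For $x\in B_{2s}[z]$ and $\xi=\log_yx$, inequality (7) reads
$$\tilde f(x)\ge b+\langle v_y-\tfrac32\lambda\zeta,\xi-\zeta\rangle-\tfrac34\lambda\|\xi-\zeta\|^2-7C_1\varepsilon.$$
By items (i) and (iv) of Lemma 1 and by (4), there is $w\in T_zM$ such that
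$$\tilde f(x)\ge b+\langle w,\log_zx\rangle-\lambda d(z,x)^2-C\varepsilon\qquad\text{for all }x\in B_{2s}[z].$$
Substituting $x=\exp_zZ$ and taking expectations gives $a(z)\ge b-C\varepsilon$.

Define $\varphi_y=a(y)+\ell_{y,v_y}-\lambda d_y^2$. By Lemma 1(ii) and (4), there is an absolute constant $C_2$ such that
$$\varphi_y(z)\le a(z)-\tfrac\lambda4d(y,z)^2+C_2\varepsilon,\qquad\varphi_z(z)=a(z). \tag{9}$$

*Step 5. Gluing.* Fix $\Lambda=\max\{1,5C_1,36C_2\}$, and for $z\in K$ put
$$h(z)=\sup\{\varphi_y(z):y\in K,\ d(y,z)\le s\}.$$
By (9), $a\le h\le a+C_2\varepsilon$. Together with (6), this gives the required bound on $|f-h|$.

Also by (9), the points $y$ with $s/3\le d(y,z)\le s$ satisfy $\varphi_y(z)\le\varphi_z(z)$, so they can be omitted from the supremum. Consequently, for every $z_0\in K$,
$$h=\sup\{\varphi_y:y\in K\cap B_{2s/3}[z_0]\}\qquad\text{on }K\cap B_{s/3}[z_0].$$
By (1), Lemma 1(ii) and (4), every function in this fixed family has Hessian at least $-C\varepsilon s^{-2}I$ on $B_{s/3}[z_0]$. Convexity on an interval is a local property and is preserved by suprema. Hence $h$ has modulus $-C\varepsilon/s^2$. □

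**Definition 2.** A convex set $K$ has *size at most $D$* if there is a function $q:K\to[0,D^2]$ of modulus $1$.

**Example 2.** In a Hadamard manifold, every convex subset of $B_D[p]$ has size at most $D$, with $q=d_p^2$. By (1), the same holds in any $M$ when $D<\rho$ and $\kappa D^2\le1$.

**Theorem 1.** *Let $M$ have any dimension, sectional curvatures in $[-\kappa,\kappa]$ and injectivity radius at least $\rho$. Let $K\subset M$ be a convex set of size at most $D$, and let $f:K\to\mathbb R$ be Lipschitz of rank $L$. Suppose that $f'$ is $\varepsilon$-monotone for some $\varepsilon>0$, or merely that (3) holds for all minimal geodesics in $K$. Then there is a convex function $g:K\to\mathbb R$ such that*
$$\sup_K|f-g|\le C\Big(\varepsilon\log\Big(2+\frac{LD}\varepsilon\Big)+D^2(\kappa L)^{2/3}\varepsilon^{1/3}+\frac{D^2}{\rho^2}\,\varepsilon\Big), \tag{10}$$
*where $C$ is an absolute constant. The last term can be omitted if $\rho\ge D$, in particular on Hadamard manifolds.*

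**Proof.** Inequality (3) holds in either case, by Proposition 1. Apply Proposition 2 with
$$s=\min\{D,\ c_0\rho,\ c_0\kappa^{-1/2},\ (\varepsilon/(\kappa L))^{1/3}\}.$$
The function $g=h+C\varepsilon s^{-2}q$ is convex. It satisfies (10) with an extra term $C\varepsilon\kappa D^2$ on the right.

If $\kappa D^2\le1$, the extra term is absorbed by the first term of (10). If $\varepsilon\sqrt\kappa\le L$, it is absorbed by the second. In the remaining case,
$$D^2(\kappa L)^{2/3}\varepsilon^{1/3}\ge\sqrt\kappa\,LD^2\ge LD.$$
The midpoint inequality for $q$ shows that $\operatorname{diam}K\le\sqrt8D$, so in this case a constant function $g$ satisfies (10). □

## 4. Optimality of the estimate

In this section we give two lower bounds. The first shows that, for $\kappa D^2\le1$, Theorem 1 is sharp in all its parameters on the manifolds of [9, Example 4]. The second is in dimension three.

**Example 3.** Let $\mathcal P_N$ be the set of positive definite symmetric $N\times N$ matrices, with the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. It is a Hadamard manifold with curvatures in $[-1,0]$. So Theorem 1 applies to it with $\kappa=1$ and $\rho=+\infty$, uniformly in $N$.

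We use the following standard facts; see [3, Chapters 4 and 6]. Congruences are isometries, geodesics satisfy $\ddot X=\dot XX^{-1}\dot X$, and $d(X,Y)$ is the Frobenius norm of $\log(X^{-1/2}YX^{-1/2})$. The midpoint of $X$ and $Y$ is the geometric mean $X\#Y$. It acts blockwise on direct sums, is monotone in each variable for the Loewner order, and satisfies
$$(X+X')\#(Y+Y')\ge X\#Y+X'\#Y',\qquad(X\#Y)^{-1}\le\tfrac12(X^{-1}+Y^{-1}). \tag{11}$$
We write $X[w]=w^TXw$.

The construction is based on a binary tree. Fix $n\ge1$, and let $\mathcal V$ be the set of words of length less than $n$ in the letters $\pm1$. For a word $w$ of length at most $n$, define $y^w\in\mathbb R^{\mathcal V}$ as follows. If $v$ is a proper prefix of $w$, then $y^w_v$ is the letter following $v$ in $w$. Otherwise $y^w_v=0$.

Words of length $n$ are called *leaves*. Let $Y$ be the convex hull of the points $y^\omega$ with $\omega$ a leaf. Define affine functions $\pi_v$, for $v\in\mathcal V$, by
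$$\pi_\emptyset=0,\qquad\pi_{v\sigma}(y)=1-\sigma y_v\quad(\sigma=\pm1).$$
Then $0\le\pi_v\le2$ on $Y$, and $\pi_v(y^\omega)=0$ whenever $v$ is a prefix of $\omega$.

**Lemma 2.** *Let $y$ lie on the segment between two points $y',y''\in Y$, and put $\Delta=y''-y'$. Then*
$$\sum_v(1-y_v^2)\Delta_v^2\le2\sum_v\pi_v(y)\Delta_v^2+32.$$

**Proof.** Write $y'$ and $y''$ as barycenters of probability measures $\mu'$ and $\mu''$ on the leaves. Then $y$ is the barycenter of a convex combination $\mu$ of these measures. With $\nu=(\mu'+\mu'')/2$ we have $\mu\le2\nu$.

Let $\mu(v)$ be the mass of the leaves that begin with $v$. Then $y_v=\mu(v+)-\mu(v-)$. It follows that $1-\mu(v)\le\pi_v(y)$ and $|\Delta_v|\le2\nu(v)$. Moreover,
$$1-y_v^2\le2(1-|y_v|)=2(1-\mu(v))+4\min_\pm\mu(v\pm),$$
and
$$4\Delta_v^2\min_\pm\mu(v\pm)\le32\,\nu(v)\min_\pm\nu(v\pm)\le64\,\nu(v+)\nu(v-).$$
Finally, $\sum_v2\nu(v+)\nu(v-)\le1$, since this sum is the probability that two independent leaves with law $\nu$ are different. □

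**Proposition 3.** *There are absolute constants $\alpha_0\in(0,1/10]$ and $C_0$ with the following property. Let $0<\alpha\le\alpha_0$, $n\ge1$ and $r=\alpha/\sqrt n$. Then there are a compact convex set $K\subset\mathcal P_{2^{n+1}}$, contained in a ball of radius $10\alpha$, and a function $f:K\to\mathbb R$ such that:*

(i) *$f$ is Lipschitz of rank $C_0$, and $f'$ is $C_0r^3$-monotone;*

(ii) *$\sup_K|f-g|\ge\alpha^2r/80$ for every convex $g:K\to\mathbb R$.*

**Proof.** *Step 1. A hyperbolic subspace.* Let $N=2^n$, and denote the standard basis of $\mathbb R^N$ by $e_0$ and $e_v$, $v\in\mathcal V$. Let $J=\operatorname{diag}(1,-1,\dots,-1)$. For $u$ in the hyperboloid $\{J[u]=1,\ u_0>0\}$, put
$$H_u=2Juu^TJ-J.$$

A hyperbolic geodesic of speed $\beta$ has the form $u(t)=\cosh(\beta t)u(0)+\sinh(\beta t)e$. In a $J$-orthonormal basis beginning with $u(0),e$, the quadratic form $H_{u(t)}$ has the matrix
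$$\exp\begin{pmatrix}0&-2\beta t\\-2\beta t&0\end{pmatrix}\oplus I.$$
Hence $H_{u(t)}$ is a geodesic of $\mathcal P_N$ of speed $\sqrt8\beta$. Along it,
$$\ddot u=\beta^2u,\qquad H_u[u]=1,\qquad H_u[\dot u]=\beta^2. \tag{12}$$

For $y\in Y$ we have $r\|y\|\le\alpha$. Let $U$ be the set of points
$$u=\frac{e_0+ry}{\sqrt{1-r^2\|y\|^2}},\qquad y\in Y.$$
It is a compact convex subset of the hyperboloid, and we use $y$ as a coordinate on it. The matrix formula above, applied to geodesics from $e_0$, shows that $H_u$ is the identity on the orthogonal complement of $e_0$ and $u$. It also shows that $\|H_u^{\pm1}-I\|\le3\alpha$ on $U$. Note that $1\le u_0\le1+\alpha^2$ on $U$.

Let $B(u)$ be the diagonal matrix with $B_{00}=0$ and $B_{vv}=u_0\pi_v(y)/8$. It depends linearly on $u$, and $0\le B(u)\le I/2$ on $U$.

*Step 2. The convex set.* Put $o=(1-r)I\oplus I\in\mathcal P_{2N}$. Let $K$ consist of the points $X\oplus H_u\in B_{10\alpha}[o]$ such that
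$$u\in U,\qquad X\le H_u,\qquad rV^{-1}+B(u)\le(1+3\alpha)I, \tag{13}$$
where $V=(1+r)H_u-X$. This set is compact.

We check that $K$ contains the midpoint of any two of its points. The ball and the first two conditions are preserved under midpoints. By (11), the matrices $V',V''$ at two points and the matrix $V$ at their midpoint satisfy $V\ge V'\#V''$. Hence $V^{-1}\le\frac12(V'^{-1}+V''^{-1})$. The entries of $B(u)$ are nonnegative linear functions of $u$, so they are convex along geodesics by (12). Thus the third condition is preserved too, and $K$ is convex.

Put $W=H_u-X$. Since $H_u+W/r=V/r\ge2I-rV^{-1}$, condition (13) gives
$$W\ge r\big(B(u)-6\alpha I\big)\qquad\text{on }K. \tag{14}$$

*Step 3. A tree of midpoints in $K$.* For a word $w$, let $u^w\in U$ be the point with coordinate $y^w$. Let $E_w$ be the span of $e_0$ and of the $e_v$ with $v$ a proper prefix of $w$. Then $u^w\in E_w$.

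For a leaf $\omega$, let $Q_\omega$ be the orthogonal projection onto $E_\omega^\perp$, and put
$$X^\omega=H_{u^\omega}-rQ_\omega,\qquad P^\omega=X^\omega\oplus H_{u^\omega}.$$
At this point $rV^{-1}=H_{u^\omega}^{-1}-Q_\omega/2$ and $B(u^\omega)\le Q_\omega/2$, so (13) holds. Since $\dim E_\omega=n+1$,
$$d(o,P^\omega)\le2\sqrt8\operatorname{artanh}\alpha+\sqrt{n+1}\,|\log(1-r)|\le10\alpha.$$
Thus $P^\omega\in K$.

Define $P^v=P^{v+}\#P^{v-}\in K$ by backward induction. The midpoint of $u^{v+}$ and $u^{v-}$ is $u^v$, so $P^v=X^v\oplus H_{u^v}$ for some $X^v$.

We claim that $X^w$ and $H_{u^w}$ agree on $E_w$ for every word $w$. This is true for leaves. Suppose it holds for $v+$ and $v-$. Then the space $E_{v+}=E_{v-}$ is invariant under the four symmetric matrices $X^{v\pm}$ and $H_{u^{v\pm}}$. Geometric means act blockwise, so $X^v$ and $H_{u^v}$ agree on this space, which contains $E_v$. This proves the claim.

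In particular, $W[u]=0$ at every point $P^w$.

*Step 4. The function.* On $K$ define
$$G=r^2u_0\sum_v(6y_v^2-y_v^4),\qquad F=-W[u]-\frac r{100}G+C_3\alpha r(u_0-1),$$
and put $f=\max\{F,-\alpha r\}$. The absolute constant $C_3$ is chosen below. Note that $0\le G\le12\alpha^2$.

Let $\gamma=X\oplus H_u:[0,1]\to K$ be a geodesic, and let $\beta$ be the hyperbolic speed of $u$. By (12), $\|\dot u\|^2\le2\beta^2$ and $-W[u]=X[u]-1$. The geodesic equations give
$$\begin{aligned}
(-W[u])''&=X^{-1}[\dot Xu+2X\dot u]-2X[\dot u]+2\beta^2X[u]\\
&\ge2W[\dot u]-2\beta^2W[u].
\end{aligned}$$
The component of $\dot u$ in $\mathbb R^{\mathcal V}$ is $ru_0\dot y+r\dot u_0y$, and the second summand has norm at most $\alpha\|\dot u\|$. Therefore (14) gives
$$(-W[u])''\ge\tfrac14r^3u_0\sum_v\pi_v(y)\dot y_v^2-C\alpha r\beta^2-2\beta^2W[u]. \tag{15}$$

Since $y_v=u_v/(ru_0)$, the function $G$ is homogeneous of degree one in $u$. Hence
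$$G''=\beta^2G+12r^2u_0\sum_v(1-y_v^2)\dot y_v^2.$$
The coordinate $y(t)$ moves along a segment. For $\beta>0$,
$$\dot y(t)=\frac{\beta}{\sinh\beta}\,\frac{u_0(0)u_0(1)}{u_0(t)^2}\,\big(y(1)-y(0)\big),$$
and the scalar factor is at most $2$. For $\beta=0$ we have $\dot y=0$. In both cases Lemma 2 yields
$$G''\le12\alpha^2\beta^2+24r^2u_0\sum_v\pi_v(y)\dot y_v^2+Cr^2. \tag{16}$$

Combine (15) and (16), using $24/100<1/4$ and $\ddot u_0\ge\beta^2$. We get
$$F''\ge(C_3-C_4)\alpha r\beta^2-2\beta^2W[u]-C_4r^3,$$
with $C_4$ absolute and independent of $C_3$. Choose $C_3=C_4+6$, and then $\alpha_0=1/(40C_3)$.

Where $F>-2\alpha r$, the definition of $F$ gives $W[u]\le3\alpha r$, and hence $F''\ge-C_4r^3$. Where $F<-\alpha r$, the function $f$ is locally constant. It follows that $f(\gamma(t))+C_4r^3t^2/2$ is locally convex, and so convex, on $[0,1]$. Comparing its one-sided derivatives at $0$ and $1$ shows that $f'$ is $C_4r^3$-monotone.

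For the Lipschitz bound, note that $X\le2I$. Thus the operator norm of $\dot X$, as well as $\|\dot u\|$ and $r\|\dot y\|$, is at most $C\|\gamma'\|$. Also $r\|y\|\le\alpha$, and the derivative of $6t^2-t^4$ has absolute value at most $12|t|$ on $[-1,1]$. These bounds give $|(F\circ\gamma)'|\le C\|\gamma'\|$. This proves (i).

*Step 5. Distance to convex functions.* At the root we have $u=e_0$ and $W[u]=0$, so $f(P^\emptyset)=0$. At a leaf we have $W[u]=0$ and $G=5\alpha^2u_0$, so
$$F(P^\omega)\le-\alpha^2r/20+C_3\alpha^3r\le-\alpha^2r/40.$$
Hence $f(P^\omega)\le-\alpha^2r/40$. Every convex $g$ satisfies $g(P^\emptyset)\le2^{-n}\sum_\omega g(P^\omega)$, and (ii) follows. □

**Theorem 2.** *Let $\kappa,D,L,\varepsilon>0$ satisfy $\kappa D^2\le1$ and $\varepsilon\le LD$, and multiply the metrics of the manifolds $\mathcal P_N$ by $1/\kappa$. Then there are an integer $N$, a compact convex subset $K$ of a ball of radius $D$ in $\mathcal P_N$, and a function $f:K\to\mathbb R$ with the following properties. The function $f$ is Lipschitz of rank $L$, its Dini derivative is $\varepsilon$-monotone, and*
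$$\sup_K|f-g|\ge c\Big(\varepsilon\log\Big(2+\frac{LD}\varepsilon\Big)+D^2(\kappa L)^{2/3}\varepsilon^{1/3}\Big)$$
*for every convex $g:K\to\mathbb R$, where $c>0$ is an absolute constant.*

**Proof.** By scaling we may assume $\kappa=L=1$. It suffices to attain each of the two terms separately, and then to choose the better example.

The diagonal matrices form a convex isometric copy of $\mathbb R^N$ in $\mathcal P_N$. So Example 1, with $N=\lfloor(2D/\varepsilon)^2\rfloor\ge2+D/\varepsilon$, gives the first term.

Put $\alpha=\alpha_0D$. If $\varepsilon\ge\alpha^3$, then $D^2\varepsilon^{1/3}\le\alpha_0^{-2}\varepsilon$, and the same example gives the second term. Otherwise take $n=\lceil\alpha^2\varepsilon^{-2/3}\rceil$ in Proposition 3, so that $\varepsilon^{1/3}/\sqrt2\le r\le\varepsilon^{1/3}$. The function $f/C_0$ then gives the second term. □

In Theorem 2 the dimension grows as $\varepsilon\to0$. The next result shows that fixing a dimension of at least three does not improve the exponent, as long as the metric is controlled only through $\kappa$ and $\rho$.

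**Theorem 3.** *For every sufficiently small $\varepsilon>0$ there is a complete smooth metric on $\mathbb R^3$, with sectional curvatures in $[-1,1]$ and injectivity radius at least $2$, that has the following property. On some compact convex subset $K$ of a ball of radius $1$ there is a smooth function, Lipschitz of rank $1$ and with $\varepsilon$-monotone Dini derivative, whose uniform distance from every convex function on $K$ is at least $c\,\varepsilon^{1/3}$.*

**Proof.** Let $\Sigma\subset\mathbb R^2$ be the union of the following unit edges, where $i,j\in\mathbb Z$:
$$[i,i+1]\times\{j\}\quad(i-j\not\equiv0\bmod4),\qquad\{i\}\times[j,j+1]\quad(i-j\not\equiv3\bmod4).$$
Every lattice point is the midpoint of a segment of length $2$ in $\Sigma$. That segment is horizontal if $i-j\equiv2,3$ and vertical if $i-j\equiv0,1$. On the other hand, $\Sigma$ contains no segment longer than $3$.

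Fix a smooth $(4\mathbb Z)^2$-periodic function $k:\mathbb R^2\to[0,1]$ whose zero set is $\Sigma$. Write $p=(x,z)\in\mathbb R^2\times\mathbb R$, and let $|\cdot|$ be the Euclidean norm. For small $r>0$ consider the complete metric
$$dz^2+e^{2\phi}|dx|^2,\qquad\phi=r^2\tanh(z/r)\,k(x/r).$$
After multiplying $k$ by a small constant independent of $r$, its curvatures lie in $[-1,1]$.

Unit speed geodesics have Euclidean acceleration $O(r)$. So for small $r$ there is no geodesic loop of length at most $4$. There is also no conjugate point before distance $\pi$. By Klingenberg's lemma [21], the injectivity radius is at least $2$.

Along unit speed geodesics in $\{|p|\le3\}$ we have, for small $r$,
$$\ddot z=r\cosh^{-2}(z/r)\,k(x/r)\,e^{2\phi}|\dot x|^2\in[0,r],\qquad1\le(|p|^2)''\le3.$$
Thus $z$ and $r|p|^2-z$ are convex along these geodesics. The set
$$K=\{p:r(|p|^2-\tfrac14)\le z\le0\}$$
lies in $\{|p|\le1/2\}$, and minimal geodesics between its points stay in $\{|p|\le3\}$. Hence $K$ is a compact convex subset of $B_1[0]$.

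We claim that there is $c_1>0$ such that, for all small $r$, every unit speed geodesic of length $4r$ in $K$ satisfies $\int\ddot z\,dt\ge c_1r^2$. Suppose not. Then there are such geodesics with $r\to0$ and $r^{-2}\int\ddot z\,dt\to0$. Rescale them by $1/r$ and translate them by periods of $k$. A subsequence converges in $C^1$ to a Euclidean segment of length $4$ in the slab $-1/4\le z\le0$, along which $k(x)|\dot x|^2=0$. Its projection is a segment in $\Sigma$ longer than $3$, which is impossible. This proves the claim.

Put $c_2=c_1/24$ and $f=z-c_2r|p|^2$. For small $r$, this function is Lipschitz of rank $2$ on $K$. For a unit speed geodesic $\gamma:[0,t]\to K$, reparametrized on $[0,1]$, the left side of (2) equals $-t\int_0^t(f\circ\gamma)''$. If $t\ge4r$, the claim gives $\int_0^t\ddot z\ge c_1rt/8=3c_2rt$, so this quantity is nonpositive. If $t<4r$, it is at most $3c_2rt^2\le2c_1r^3$. Hence $f'$ is $2c_1r^3$-monotone.

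Now let $g$ be convex on $K$, and consider the finite set
$$S=\{(x,0):x\in r\mathbb Z^2,\ |x|\le\tfrac12\}\subset K.$$
Among the maximizers of $g$ on $S$, choose $p$ with $|p|$ largest. Segments in $r\Sigma\times\{0\}$ are geodesics, because $\phi$ and $d\phi$ vanish on them. If $|p|\le\frac12-r$, then $p$ is the geodesic midpoint of two points of $S$. Both would maximize $g$, and one would have larger norm than $p$. Therefore $|p|>\frac12-r\ge\frac14$.

We have $g(0)\le g(p)$ and $f(0)-f(p)\ge c_2r/16$. Hence $\sup_K|f-g|\ge c_2r/32$. The function $f/2$, with $r=(\varepsilon/c_1)^{1/3}$, has the required properties. □

## 5. Final remarks

Taking products with Euclidean spaces extends Theorem 3 to every dimension at least three.

The examples of Theorem 2 can all be placed in one manifold. The positive invertible operators $I+A$ on $\ell^2$, with $A$ self-adjoint and Hilbert–Schmidt, form a Hadamard manifold with curvatures in $[-1,0]$; see [14]. The map $X\mapsto X\oplus I$ embeds each $\mathcal P_N$ in it isometrically as a convex set. Hence, for $1$-Lipschitz functions with $\varepsilon$-monotone Dini derivative on convex subsets of unit balls of this manifold, the largest possible distance to the convex functions has exact order $\varepsilon^{1/3}$ as $\varepsilon\to0$.

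Our optimality statements concern estimates that are uniform in the dimension or in the metric. We do not claim that the exponent $1/3$ is optimal on a fixed finite dimensional manifold. Nor do we claim that the dependence on $D$ in (10) is optimal when $\kappa D^2$ is large.
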